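# Once Per Sequence, Once Per Thread: Memory Lower Bounds for Parallel N-Gramming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Intergrams algorithm finds the top-$k$ $n$-grams of a dataset, counting each $n$-gram once per sequence. To do so, it gives each of its $P$ threads a private bit vector. We show that this factor of $P$ is unavoidable when each sequence is read by one thread and the algorithm does not control the threads' speeds. This holds even if counts are needed only up to a factor of two.

Suppose the counts lie below a Zipf curve that equals $t$ at rank $k$ and $1$ at rank $D$. Assume that $P\le t$, that $n$ is at least logarithmic in $D+t$, and that $k$ is at least a constant multiple of $n$. Up to factors polynomial in $n$ and the logarithm of the dataset size, the optimal one-pass memory is then $P(k+D/t)$ for deterministic algorithms and $k+PD/t^2$ for randomized ones. Making $p$ passes saves at most a further factor of $p$. For deterministic one-pass algorithms on sequences of abstract items, we show that memory grows linearly with the speedup even when the algorithm controls the schedule.

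## 1 Introduction

This paper tests a wish: "*adding threads to an $n$-gram counter should not require adding memory.*" If every occurrence of an $n$-gram is counted, the wish can be granted, because all threads can feed one summary. But features for machine learning are often chosen by the number of *sequences* in which they appear. The counter must then recognize repeats within every sequence that is currently open.

Curtin, Lu, Raff and Ranade (2025) identify this cost as one of the weaknesses of hash-gramming, whose per-thread bit vectors together overflow the cache. Their Intergrams algorithm shrinks each vector to $256zk$ bits, where $z$ is an oversampling factor, and it runs at disk speed. It still has one vector per thread, so enough threads will overflow any cache. Could a better algorithm share this memory?

We show that a deterministic algorithm cannot, and we determine how much randomness helps. Table 1 gives the answer for Zipfian data. Curtin et al. remark that counting every occurrence is the easier problem. In terms of memory, the gap comes from parallelism: with one thread the two rows agree.

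| Counting rule | Deterministic | Randomized |
|---|---|---|
| Every occurrence (known upper bounds) | $k+D/t$ | $k+D/t^2$ |
| Once per sequence (our upper and lower bounds) | $P\,(k+D/t)$ | $k+P\,D/t^2$ |

*Table 1: One-pass memory for $P\le t$ threads under a worst-case schedule, up to factors polynomial in $n$ and $\log N$, where $N$ bounds the dataset size. Theorem 4 gives the conditions on $n$ and $k$.*

The lower bounds assume nothing about the data structures used. The $Pk$ term already holds on datasets where Intergrams is exact with $z=1$.

## 2 Problem Formalization and Notation

A dataset is a list of sequences of total length at most $N$. The *count* $f(x)$ of an $n$-gram $x$ is the number of sequences that contain it. Given an integer $t\ge2$, the *reporting task* is:

> Output every $x$ with $f(x)\ge t$, and no $x$ with $f(x)\le t/2$.

Fix $a>0$. A dataset is *Zipf-bounded* if its $i$-th largest count is at most $t(k/i)^a$ for every $i$. It then has at most
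$$D=k\,t^{1/a}$$
distinct $n$-grams, and at most $k$ of them have count $t$ or more. So any algorithm that returns the top-$k$ $n$-grams with their counts solves the reporting task.

In a *$P$-thread schedule*, each sequence is opened, read from front to back by one thread, and closed. At most $P$ sequences are open at once, and they are numbered in order of opening. The algorithm is told of openings and closings, and it receives the pair $(d,x)$ whenever $x$ is read in sequence $d$. Unless stated otherwise, the schedule is worst-case and is the same in every pass.

*Memory* is the total number of bits retained between steps, shared or private. The output is computed from the final memory state. We do not charge for the threads' $n$-byte input windows. Our lower bounds also allow unlimited computation, a free clock and free random bits.

We first work with sequences of abstract *items* and uncounted *blanks*. Section 8 returns to byte $n$-grams.

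## 3 Related Work

When every occurrence counts, the standard summaries are those of Misra and Gries (1982) and Charikar, Chen and Farach-Colton (2002). Their tail guarantees (see also Berinde et al. 2009) hold in any order of arrival and give the first row of Table 1.

The closest lower bound is due to Kamath, Price and Woodruff (2021). It concerns detecting one item of frequency $t$ among $U$ items that otherwise occur at most once. With $p$ passes and error $\delta$, this takes $\Omega(U\min\{t,\log(1/\delta)\}/(pt^2))$ bits. They also derive bounds for Zipfian data. Their instances do not use repetition within a sequence, so the summaries above solve them with no dependence on $P$. Theorem 1 multiplies their bound by $P$.

Counting once per sequence is an instance of the distinct heavy hitters, or superspreader, problem (Venkataraman et al. 2005; Cormode and Muthukrishnan 2005). Those algorithms allow arbitrary interleaving. Jayram and Woodruff (2009) prove lower bounds for related cascaded norms in streams that allow deletions. Chakrabarti and Kale (2016) prove deterministic lower bounds for stream statistics, but without the promise on the counts that we need. We know of no published bounds in terms of the number of open sequences.

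We borrow several techniques:

- Lemma 1 adapts the disjointness argument of Bar-Yossef et al. (2004).
- Playing one part of the input against all the others follows Phillips, Verbin and Zhang (2012) and Woodruff and Zhang (2012).
- Adding divergences over players is in the spirit of Gronemeier (2009). Planting an item in only a fraction of the possible places comes from Kamath et al.
- Our randomized algorithm builds on sample-and-hold (Estan and Varghese 2002) and on the scale-by-scale eviction of Jayaram, Woodruff and Zhou (2024).

## 4 Warmup: Exact Counts

Suppose a deterministic one-pass algorithm must return the exact counts of $k$ items. Let $P$ open sequences each show some subset of the items, padded with blanks to a common length. There are $2^{Pk}$ such beginnings.

Assume two beginnings lead to the same state. They have equal counts, since the input could end there. They also differ on whether some sequence $d$ contains some item $x$. Appending $x$ to sequence $d$ raises its count in exactly one of them, so the algorithm errs. Hence $Pk$ bits are needed.

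This argument exposes an error of only one. To defeat a factor-two approximation, we must hide an item in $t$ different sequences while keeping all other counts small.

## 5 Hiding an Item Among Repeats

Let $\mathrm{Gap}(U,t)$ be the following problem on $U$ items and $m=2t$ sequences. In a NO instance, every count is at most $1$. In a YES instance, one item has count at least $t$ and all others have count at most $1$.

Our hard inputs repeat each item at random times within a single sequence. Independently, each item $y$ receives a *home* $h(y)$. It is $\bot$ (no home) with probability $1/2$, and otherwise uniform in $[m]$.

A *round* is a vector $X\in([m]\cup\{\bot\})^U$. It adds $U$ *slots* to every sequence. Slot $y$ of sequence $d$ shows $y$ if $X(y)=d$, and is blank otherwise. Given the homes, we draw a round using two fresh fair coins per item:

1. Set the *mark* $M(y)$ to $h(y)$ or to $\bot$.
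2. Set $X(y)$ to $M(y)$ or to $\bot$.

The marks are used only in the analysis. Any number of rounds drawn from the same homes form a NO instance.

Now insert a homeless item into one round. To recognize it as new, an algorithm would have to remember much about the homes or about this round. The next lemma makes this precise. Write $H(\mu,\nu)=\sum_v(\sqrt{\mu(v)}-\sqrt{\nu(v)})^2$. All proofs are in Appendix A.

**Lemma 1.** *Alice holds a round $X$, and Bob holds the homes $h$ and private coins. They run a protocol, defined on all pairs of inputs, whose transcript $V$ has $c$ bits. Let $\mu_x$ be the law of $(M,V)$ given $h(x)=\bot$. Let $\mu_{x,d}$ be the same law when Alice's entry $X(x)$ is overwritten by $d$. Then*
$$\frac1m\sum_{x=1}^U\sum_{d=1}^m H(\mu_x,\mu_{x,d})\le 34c .$$

## 6 Theory: Memory Grows With Parallelism

A *sweep* chooses any set of sequences, based on the current memory state, and reads them from start to end at equal speed.

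**Theorem 1.** *Let $t\ge2$ and $0\le\delta\le1/3$, and put $\lambda=\min\{t,\ln(1/\delta)\}$. Suppose an algorithm solves $\mathrm{Gap}(U,t)$ on sequences of length $32tU$ with error at most $\delta$, using $b$ sweeps and $s$ bits. Then $bs=\Omega(U\lambda/t)$. In particular, $p$ passes over a worst-case schedule with $P\le t$ threads require*
$$s=\Omega\!\left(\frac{P\,U\lambda}{p\,t^2}\right).$$

Thus deterministic algorithms need $\Omega(PU/(pt))$ bits, and randomized ones need $\Omega(PU/(pt^2))$. Regrouping the sequences between passes does not help, since each sweep may be chosen adaptively.

A scheduler could try something more elaborate, such as staggering the threads or pausing one when it sees something unusual. Define a *self-scheduled* algorithm as follows. In each step it chooses any set of sequences and reads the next symbol of each. It never moves backwards, and its memory state determines the current reading positions. If it handles a dataset of length $N$ in $T$ steps, its *speedup* is $N/T$.

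**Theorem 2.** *Let $t\ge2$. Suppose a deterministic self-scheduled algorithm solves $\mathrm{Gap}(U,t)$ on sequences of length $2tU$ within $T$ steps, using $s$ bits. With $N=4t^2U$,*
$$s=\Omega\!\left(\frac NT\cdot\frac Ut\right).$$

By merging the items in groups of $\lfloor t/2\rfloor$, we see that the reporting task on just $k$ items takes $\Omega(k)$ bits per unit of speedup in this model.

## 7 Matching Algorithms

Let $w_1,w_2\ge1$ be known bounds with
$$\sum_x\min\{f(x)/t,\,1\}^r\le w_r\qquad(r=1,2).$$
A *word* holds one item and $O(\log N)$ further bits.

**Theorem 3.** *On every $P$-thread schedule, the reporting task can be solved in one pass*

1. *deterministically, with $O(Pw_1)$ words;*
2. *with probability at least $1-1/N$, with $O\big((w_2+Pw_1/t)\log^4N\big)$ words.*

The deterministic algorithm gives each thread a bounded table for removing repeats, and sends the remaining items to one Misra–Gries summary.

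The randomized algorithm samples pairs $(d,x)$. A sampled pair starts a *tracker*, which estimates the number of distinct sequences that show $x$ from then on. Trackers compete for space only with trackers that have made similar progress.

The difficulty is that a repeated pair could restart its tracker indefinitely and crowd out the others. Algorithm 1 prevents this with a short log and a cutoff on sequence numbers. The length of that log is the only parameter that depends on $P$.

> **Algorithm 1** (for $t\ge32$). Run $O(\log N)$ independent copies that share one set of *kept* items.
>
> Let $\Delta=2^L$ be the largest power of two not exceeding $t/16$. Put $q=1/(16\Delta)$, $B=\lceil128Pw_1/t\rceil$ and $K=\lceil512Lw_2\rceil$. Each copy samples pairs with probability $q$ by pairwise independent hashing. It begins with an empty log and a cutoff $\theta=0$.
>
> On receiving $(d,x)$:
>
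> 1. If $(d,x)$ is sampled, $x$ is not kept, $d>\theta$, and $(d,x)$ is not in the log, append it to the log and start a tracker for $x$ at level $0$.
> 2. If the log exceeds $B$ entries, remove the oldest entry $(d',x')$ and set $\theta\gets\max\{\theta,d'\}$.
> 3. Feed $d$ to every tracker of $x$. Raise each one to the highest level $\ell\le L$ for which its estimate has reached $2^\ell$, if that is above its current level.
> 4. The first tracker of $x$ to reach level $L$ becomes permanent, and $x$ becomes kept. Discard later trackers of $x$ that reach level $L$.
> 5. Delete a tracker below level $L$ once $K$ others have entered its current level after it.
>
> At the end, report the kept items whose estimates exceed $t/2$.

## 8 Consequences for Byte $n$-grams

**Theorem 4.** *Fix $a>0$. Let $t\ge2$, $1\le P\le t$, $n\ge2\lceil\log_{128}(D+2t)\rceil$ and $k\ge40\cdot2^{1/a}n$. Consider the reporting task for byte $n$-grams on Zipf-bounded datasets, under worst-case $P$-thread schedules. Put*
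$$\Phi=\begin{cases}P\,(k+D/t)&\text{for deterministic algorithms,}\\ k+PD/t^2&\text{for algorithms with error at most }1/3.\end{cases}$$
*One pass and $O(\Phi\, n\operatorname{polylog}N)$ bits suffice. Every $p$-pass algorithm needs $\Omega(\Phi/(pn))$ bits, already on datasets of size polynomial in $n$, $t$ and $D$.*

*The deterministic bound $\Omega(Pk/(pn))$ holds even on datasets with at most $k$ distinct $j$-grams for every $j\le n$. Constants depend only on $a$.*

On the datasets in the last statement, Intergrams with $z=1$ discards no prefix that occurs, so it is exact. It makes $n-2$ passes, and after the first pass its bit vectors occupy $256zPk$ bits. Any deterministic competitor with that many passes needs $\Omega(Pk/n^2)$ bits in total. Under the theorem's assumptions, the memory in those vectors can therefore be reduced by a factor of at most $O(zn^2)$.

Randomness changes the picture. When $a\ge1$ we have $PD/t^2\le k$, so the dependence on $P$ disappears. When $a\le1/2$ we have $D/t^2\ge k$, so the full factor of $P$ remains. In between, extra threads are free up to about $P=t^{2-1/a}$, and memory grows linearly after that.

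## 9 Conclusion

Assigning one thread to each sequence has a memory cost that we have determined up to factors polynomial in $n$ and $\log N$. The results are asymptotic, and the constants are too weak to give cache sizes for a particular machine.

Two designs lie outside the lower bounds. First, all threads could cooperate on one sequence at a time. This is the case $P=1$, and it requires shared writes. Second, an algorithm could control the threads' speeds while also using several passes or randomness. Theorem 2 does not cover that case, and we leave it open.

## A Proofs

Information and divergence are measured in nats.

**Observation 1.** *For distributions $\mu,\nu,\rho$:*

1. *$\sqrt H$ is a metric, so $H(\mu,\rho)+H(\nu,\rho)\ge H(\mu,\nu)/2$.*
2. *$H(\mu,\nu)\le \mathrm{KL}(\mu\|\nu)$.*
3. *$\mathrm{KL}(\mu\|\frac{\mu+\nu}2)\le H(\mu,\nu)$.*
4. *$\mu\{v:\nu(v)=0\}\le H(\mu,\nu)$.*

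*Proof.* Parts 1 and 4 follow from the definition. Part 2 follows from $\ln(\mu/\nu)\ge2(1-\sqrt{\nu/\mu})$. For part 3, the inequality $\ln u\le u-1$ gives
$$\mathrm{KL}\Big(\mu\Big\|\frac{\mu+\nu}2\Big)\le\sum\frac{\mu(\mu-\nu)}{\mu+\nu}=\sum\frac{(\mu-\nu)^2}{2(\mu+\nu)}\le H(\mu,\nu).$$
The equality uses $\sum(\mu-\nu)=0$, and the last step uses $(\sqrt\mu+\sqrt\nu)^2\le2(\mu+\nu)$. ∎

### Proof of Lemma 1

Given $M$, the pairs $Y_x=(X(x),h(x))$ are independent. Hence
$$\sum_x I(V;Y_x\mid M)\le I(V;Y_1,\dots,Y_U\mid M)\le c\ln2.\tag{1}$$

Fix $x$ and the marks $M_{-x}$ of all other items. Let $Q_{\alpha\beta}$ be the law of $V$ when $X(x)=\alpha$, $h(x)=\beta$, and the other coordinates are drawn conditionally on $M_{-x}$.

Under this conditioning, Alice's other coordinates are independent of Bob's. The rectangle property of protocols therefore gives $Q_{\alpha\beta}(v)=F_\alpha(v)G_\beta(v)$ for some nonnegative functions $F_\alpha,G_\beta$. Since $H(\mu,\nu)=2-2\sum\sqrt{\mu\nu}$, we obtain
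$$H(Q_{\bot d},Q_{d\bot})=H(Q_{\bot\bot},Q_{dd}).$$

Put $u_d=\sqrt{H(Q_{\bot\bot},Q_{\bot d})}$ and $v_d=\sqrt{H(Q_{\bot d},Q_{dd})}$. This identity and two applications of the triangle inequality give
$$H(Q_{\bot\bot},Q_{d\bot})\le(2u_d+v_d)^2\le3(2u_d^2+v_d^2).\tag{2}$$

The triple $(M(x),X(x),h(x))$ has the following law, where $d$ ranges over $[m]$:

| Value | $(\bot,\bot,\bot)$ | $(\bot,\bot,d)$ | $(d,\bot,d)$ | $(d,d,d)$ |
|---|---|---|---|---|
| Probability | $1/2$ | $1/(4m)$ | $1/(8m)$ | $1/(8m)$ |

For the fixed $M_{-x}$, the information $I(V;Y_x\mid M(x))$ is the average divergence of $Q_{X(x)h(x)}$ from the law of $V$ given $M(x)$. Bound each divergence below using Observation 1(2). For each $d$, pair the second column with weight $1/(4m)$ from the first, and pair the third column with the fourth. Paired terms have the same $M(x)$. By Observation 1(1) and (2), the information is at least
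$$\sum_d\Big(\frac{u_d^2}{8m}+\frac{v_d^2}{16m}\Big)\ge\frac1{48m}\sum_dH(Q_{\bot\bot},Q_{d\bot}).$$

Averaging $H(Q_{\bot\bot},Q_{d\bot})$ over $M_{-x}$ gives exactly $H(\mu_x,\mu_{x,d})$. Sum over $x$, apply (1), and use $48\ln2<34$. ∎

### Proof of Theorem 1

**Two distributions.** Let $R=32t$. For an item $x$, the *null* distribution conditions on $h(x)=\bot$ and draws $R$ rounds independently given $h$. It always produces a NO instance.

The *planted* distribution starts in the same way. Then, independently in each round $j$ and with probability $1/2$, it overwrites $X_j(x)$ by a uniform element of $[m]$.

While fewer than $t$ sequences contain $x$, each planted round adds a new one with probability at least $1/4$. By the Chernoff bound, the planted input fails to be a YES instance with probability at most
$$\Pr[\mathrm{Bin}(32t,1/4)<t]\le e^{-3t}.$$

**The divergence is a sum over rounds.** Fix the algorithm's coins. Let $\Pi$ list its states at all round boundaries of all sweeps. Let $V_j$ list, for every sweep, the initial state and the states just before and after round $j$. Thus $V_j$ has $3bs$ bits.

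For any $\pi$ that can occur, the event $\Pi=\pi$ is an intersection of $R$ events. The $j$-th says that $X_j$ causes the transitions recorded in $V_j$. Let $F_j$ be the probability of this event given the marks $M_j$. Let $F_j'$ be its probability when $X_j(x)$ is also overwritten uniformly. Both are functions of $(M_j,V_j)$.

The marks $(M_1,\dots,M_R)$ have the same law under the two distributions. Given the marks, the rounds are independent under both. So the divergence of the null law of $(M_1,\dots,M_R,\Pi)$ from the planted law is
$$\kappa_x=\sum_{j=1}^R\mathbb E_{\rm null}\ln\frac{2F_j}{F_j+F_j'}.\tag{3}$$

**Each term is small on average.** View $V_j$ as the transcript of a protocol. Alice holds $X_j$. Bob holds $h$ and draws the other rounds privately. In each sweep, Bob sends the initial state and the state before round $j$, and Alice returns the state after it.

In the notation of Lemma 1, we have $\mu_x=F_jG$ and $\frac1m\sum_d\mu_{x,d}=F_j'G$. The common factor $G$ accounts for the marks and for Bob's messages. By convexity and Observation 1(3), the $j$-th term of (3) is
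$$\mathrm{KL}\Big(\mu_x\Big\|\frac1m\sum_d\frac{\mu_x+\mu_{x,d}}2\Big)\le\frac1m\sum_dH(\mu_x,\mu_{x,d}).$$
Lemma 1 now gives $\sum_x\kappa_x\le102Rbs$. Average over the coins, and choose an $x$ with $\mathbb E\kappa_x\le102Rbs/U$.

**Correctness needs a large divergence.** The algorithm answers NO with probability at least $2/3$ under the null distribution. Under the planted distribution, it does so with probability at most $\delta'=\delta+e^{-3t}<0.34$. By data processing,
$$\mathbb E\kappa_x\ge\tfrac23\ln(1/\delta')-\ln2\ge0.02\ln(1/\delta').$$
Also $\ln(1/\delta')\ge\max\{1,\lambda-\ln2\}\ge\lambda/2$. Hence $bs=\Omega(U\lambda/t)$.

For the last claim, schedule the sequences in batches of $P$, each read at equal speed. Then $p$ passes consist of $p\lceil2t/P\rceil\le3pt/P$ sweeps. ∎

### Proof of Theorem 2

Draw the homes and $2t$ rounds. Given $h$, all slots are independent. Divide the run into $J=\lceil T/U\rceil$ *phases* of $U$ steps, letting the algorithm idle after it stops.

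**Each phase is a protocol.** At the start of a phase, the next $U$ slots of each sequence include exactly one slot for each item. Near the end of a sequence, complete this window with independent slots that are never read. Given $h$ and everything read so far, these windows are distributed as one fresh round $X$.

Bob, who knows $h$, can simulate the earlier phases and send the starting state. That state tells Alice the reading positions. She can therefore simulate the phase on $X$ and return the ending state. Lemma 1 applies with $c=2s$.

**Few insertions are blocked.** For an item $x$ with $h(x)=\bot$, call a phase *free for $(x,d)$* if its ending state can be reached from its starting state on some round $X'$ satisfying
$$X'(x)=d,\qquad X'(y)\in\{\bot,h(y)\}\quad\text{for all }y\ne x.$$
Otherwise call it *blocked for $(x,d)$*.

If $\mu_{x,d}(M,V)>0$, then such an $X'$ exists, because $M(y)\in\{\bot,h(y)\}$. By Observation 1(4), the probability that $h(x)=\bot$ and the phase is blocked for $(x,d)$ is at most $H(\mu_x,\mu_{x,d})/2$.

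By Lemma 1, the expected number of blocked triples (phase, $x$, $d$) is at most $68tsJ$. The expected number of homeless items is $U/2$. So in some outcome, some homeless item $x$ belongs to at most $136tsJ/U$ blocked triples. Fix this outcome and this $x$.

**Splicing.** Suppose that $136tsJ/U\le t^2$. Then we can choose $t$ sequences $d$, each with at most $t$ phases blocked for $(x,d)$. We insert $x$ into each of them.

- If sequence $d$ has an unread $x$-slot, write $x$ there.
- Otherwise, its $2t$ $x$-slots are read in $2t$ different phases, of which at least $t$ are free for $(x,d)$. Choose a free one that has not been used for another sequence. Replace the symbols read in that phase by those of the corresponding $X'$.

Every phase still has the same starting and ending states. It therefore has the same reading positions and reads the same slots. In the new dataset, $x$ has count $t$, and every other item occurs only in its home. This is a YES instance on which the algorithm answers NO, a contradiction. Hence $sJ>tU/136$.

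Finally, $J\ge2$, since otherwise every sequence has an unread $x$-slot and the same contradiction arises. Thus $J\le2T/U$, and
$$sT>\frac{tU^2}{272}=\frac{NU}{1088\,t}.\qquad∎$$

### Proof of Theorem 3

**(1)** Let $K_0=\lceil16w_1\rceil$. Each open sequence stores its first $K_0$ distinct items. When an item is stored, it is also sent to a shared Misra–Gries summary with $K_0-1$ counters. This summary increments the item's counter, and whenever $K_0$ counters are positive it decrements all of them.

Call an item *small* if its count is at most $t/8$. At most $8w_1$ items are not small, and the counts of the small items sum to at most $tw_1$. Any $K_0$ distinct items include at least $8w_1$ small ones.

It follows that at most $t/8$ sequences fill their tables, and at most $t/8$ decrement steps occur. Every final counter therefore lies in $[f(x)-t/4,\,f(x)]$. Report those above $t/2$.

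**(2)** If $t<32$, there are at most $t^2w_2=O(w_2)$ distinct items, and we store up to $t$ sequence numbers for each. Otherwise we use Algorithm 1, where $t/32<\Delta\le t/16$.

*Trackers and memory.* A number $c$ of distinct elements can be estimated within $[3c/4,c]$, with failure probability $\eta$, in $O(\log(1/\eta))$ words (Bar-Yossef et al. 2002). Use one seed for all trackers, independent of the sampling hashes, and take $\eta=1/(2N^3)$. A tracker's input is determined by its starting time and the current time. So with probability at least $1-1/(2N)$, all possible estimates are correct. Fix such a seed.

Every kept item has count at least $\Delta$, so at most $1024w_2$ items are kept. (Abort if this limit is exceeded.) Each copy holds $O(B)$ log entries and $O(LK)$ temporary trackers. This gives the stated memory bound.

*Arrivals.* Call the first occurrence of a pair its *arrival*. A pair can start a tracker only on arrival. Indeed, every reason to refuse an arrival is permanent, and an accepted pair is afterwards either in the log or excluded by $\theta$.

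Call the first $4\Delta$ arrivals of each item *early*, and put $g(y)=\min\{f(y),4\Delta\}$. Then
$$\sum_yg(y)\le tw_1,\qquad\sum_yg(y)^2\le t^2w_2.$$
The *ideal tracker* of an early pair starts at its arrival and is never deleted. The times at which it enters each level do not depend on the sampling. An actual tracker follows its ideal tracker until it is deleted.

*A good event.* Fix $x$ with $f(x)\ge4\Delta$. Let its arrivals occur at times $\tau_1<\tau_2<\cdots$, in sequences $d_1,d_2,\ldots$. For $1\le i\le2\Delta$ and $0\le\ell<L$, define two sets of early pairs other than $(d_i,x)$:

- $A_i$ contains those that arrive while $d_i$ is open.
- $Z_{i\ell}$ contains those whose ideal trackers enter level $\ell$ during $[\tau_i,\tau_{i+2^{\ell+2}-1}]$.

At most $P$ sequences are open at once, so $\sum_i|A_i|\le Ptw_1$. For fixed $\ell$, each time lies in at most $2^{\ell+2}$ of the intervals. Only items with $g(y)\ge2^\ell$ can reach level $\ell$, so
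$$\sum_i|Z_{i\ell}|\le2^{\ell+2}\sum_{y:\,g(y)\ge2^\ell}g(y)\le4t^2w_2.$$

In one copy, let $E_i$ be the event that all of the following hold:

- $(d_i,x)$ is sampled, and no other early pair of $x$ is.
- Fewer than $B$ pairs of $A_i$ are sampled.
- For every $\ell$, fewer than $K$ pairs of $Z_{i\ell}$ are sampled.

The events $E_i$ are disjoint. Conditional on sampling $(d_i,x)$, every other pair is still sampled with probability $q$. Markov's inequality gives
$$\sum_i\Pr[E_i]\ge q\Big(2\Delta(1-4\Delta q)-\frac{qPtw_1}B-\frac{4qLt^2w_2}K\Big)\ge q\Big(\frac{3\Delta}2-\frac\Delta2-\frac\Delta2\Big)=\frac1{32}.$$
With $O(\log N)$ copies, every such $x$ has some $E_i$ in some copy, except with probability $1/(2N)$. Assume this holds.

*Correctness.* We claim that each such $x$ is kept by its time $\tau_{4\Delta}$. We use induction in order of these times. Up to that time, the induction hypothesis implies that only early pairs have started trackers.

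Consider a copy in which $E_i$ holds, and suppose that $x$ is not yet kept at $\tau_i$. If $\theta\ge d_i$, then an entry with sequence number at least $d_i$ has left the log. That entry and $B$ later ones arrived while $d_i$ was open, contradicting $E_i$. So a tracker starts at $\tau_i$.

By time $\tau_{i+2^{\ell+2}-1}$, its ideal tracker has seen $2^{\ell+2}$ sequences and is above level $\ell$. By $E_i$, fewer than $K$ other trackers enter level $\ell$ in the meantime. The tracker therefore survives every level, which proves the claim.

If $f(x)\ge t$, its permanent tracker sees at least $t-4\Delta\ge3t/4$ sequences, and its estimate is at least $9t/16>t/2$. No estimate exceeds the true count, so no item with $f(x)\le t/2$ is reported. ∎

### Proof of Theorem 4

**Upper bounds.** We may assume $t\le N$. For $k\le i\le D$, the function $i(k/i)^{ra}$ is monotone, so it is at most $k+D/t^r$. Therefore
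$$\sum_x\min\{f(x)/t,1\}^r\le k+\sum_{k<i\le D}(k/i)^{ra}=O\big((k+D/t^r)\log t\big).$$
Apply Theorem 3 with words of $O(n+\log N)$ bits, and use $Pk/t\le k$.

**Encoding items as bytes.** Let $e=\lceil\log_{128}(D+2t)\rceil$. A *codeword* consists of one byte of value at least $128$, followed by $e-1$ bytes below $128$. Give every sequence a *tag* $\gamma$, possibly shared with other sequences. Give distinct codewords to distinct items and tags.

Let $[u]$ be the codeword of $u$ repeated $\lceil n/e\rceil$ times. Its length lies between $n$ and $3n/2$. Encode a slot showing $u$ as $[u][\gamma]$, taking $u=\gamma$ for a blank. This encoding has three properties.

1. Every $n$-gram contains a complete codeword. That codeword occurs only in sequences that use the corresponding item or tag.
2. For $j\le n$, every $j$-gram lies within $[\gamma][u][\gamma]$ for some symbol $u$ of its sequence. So each pair $(\gamma,u)$ accounts for at most $5n$ distinct $j$-grams.
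3. For an item $u$, the first $n$ bytes of $[u]$ form an $n$-gram with the same count as $u$.

The $n$-grams ending in a slot depend only on its symbol, its position and the tag. All slots have equal length. So an algorithm for byte $n$-grams gives an algorithm for items with the same memory and sweeps. By property 3, it solves the reporting task for items whenever the encoded dataset is Zipf-bounded.

**The terms involving $k$.** Use one common tag, at most $2t$ sequences, and
$$U'=\lfloor2^{-1/a}k/(5n)\rfloor-1=\Omega(k/n)$$
items. For each $j\le n$ there are at most $5n(U'+1)\le2^{-1/a}k$ distinct $j$-grams. At these ranks the Zipf curve is at least $2t$, so every such dataset is Zipf-bounded.

For the deterministic bound, take $\mathrm{Gap}(U'\lfloor t/2\rfloor,t)$ and merge its items into $U'$ groups of size $\lfloor t/2\rfloor$. In a NO instance, every group has count at most $t/2$. In a YES instance, some group has count at least $t$. Theorem 1 gives $\Omega(Pk/(pn))$ bits.

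For the randomized bound, use $t$ copies of a sequence that lists a uniformly random subset of the $U'$ items. The final state and the coins determine that subset with probability at least $2/3$. Fano's inequality gives $\Omega(k/n)$ bits.

**The terms involving $D$.** If $a>1$, then $D/t\le k$ and $PD/t^2\le k$, so we are done. Suppose $a\le1$, so that $D\ge kt$.

Encode $\mathrm{Gap}(U,t)$ with $U=\lfloor D/(10n)\rfloor$, giving each sequence its own tag. Including blanks, there are at most $U+4t$ pairs $(\gamma,u)$. The number of distinct $n$-grams is therefore at most $5n(U+4t)\le D$. In particular, the $n$-grams of count $1$ respect the Zipf curve.

By property 1, any $n$-gram of larger count contains the codeword of the frequent item. Each such count is at most $2t$, and by property 2 they sum to at most $10nt$. So the $i$-th largest of them is at most
$$2t\min\{1,5n/i\}\le2t(5n/i)^a\le t(k/i)^a.$$
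The dataset is Zipf-bounded, and Theorem 1 gives $\Omega(PD/(pnt))$ bits for deterministic algorithms and $\Omega(PD/(pnt^2))$ bits for randomized ones.

Each value of $\Phi$ is at most twice its larger term, so the lower bounds follow. All the datasets used have size $O(nt^3D)$. ∎
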